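# Aliasing-truncation Errors in Quasi-periodic Sampling: Lower Bounds and the Brjuno Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozachenko and Olenko bounded the mean square aliasing-truncation error for uniformly sampled stationary signals. Their aliasing constant stays bounded as the sample size grows and the assumed band approaches the Nyquist band. This article determines when such a bound survives a sawtooth jitter of irrational frequency $\alpha$ and of any positive peak-to-peak size smaller than the sampling step. It survives, for the Lagrange sampling sums, if and only if $\alpha$ is a Brjuno number. Otherwise no reconstruction method has a finite aliasing constant, uniform in time, at the Nyquist band, even for Gaussian signals with known spectrum. A lower bound for all methods under oversampling is also proved, and the exact order of the aliasing constant is found for cardinal sums that ignore the jitter. Sampling instants rounded to the ticks of a clock serve as an example.

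## 1. Introduction

A Whittaker–Kotel'nikov–Shannon (WKS) reconstruction of a non-bandlimited signal from finitely many samples has two sources of error, aliasing and truncation. Brown [1] bounded the first for stationary signals in terms of the power outside the sampling band. Truncated series were studied in [12].

Kozachenko and Olenko [7] obtained a combined estimate for every stationary signal $X$ with variance $\sigma^2$ and spectral measure $F$. For $0<\Lambda<\omega$ and $0<t\le \pi n/(2\omega)$, their Theorem 1 gives, in the mean square norm and with an absolute constant $C$,

$$
\Big\|X(t)-\sum_{|k|\le n}\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}X\Big(\frac{k\pi}{\omega}\Big)\Big\|_2
\le \frac{C\sigma}{n}\Big(\omega t+\frac1{1-\Lambda/\omega}\Big)+C\,F(|\lambda|>\Lambda)^{1/2}. \tag{1}
$$

The coefficient of the last term depends on neither $n$ nor $\Lambda$, although the moduli of the weights can add up to a multiple of $\log n$. The reason is the classical cancellation

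$$
\Big|\sum_{k=1}^n\frac{\sin ku}{k}\Big|\le \operatorname{Si}(\pi). \tag{2}
$$

The first problem listed in [7] includes extending this approach to irregular sampling.

Error bounds for irregular sampling mostly concern bandlimited functions and restrict the size of the jitter, see [6, 13]. Small jitter is not enough for (1). If the nodes are linearly independent over $\mathbb Q$, Kronecker's theorem turns a bound on the aliasing constant into a bound on the moduli of the weights. This conflicts with the growth of sampling constants in Bernstein spaces near the critical density [14]. One is therefore led to nodes with additive structure. The simplest non-periodic ones are the simple quasicrystals, whose $L_2$ sampling properties were studied in [9, 11].

This article settles the question for the quasicrystals produced by a sawtooth jitter smaller than the sampling step. An analogue of (1) holds exactly when the frequency of the jitter satisfies the Brjuno condition. The negative half applies to all reconstruction methods. The $L_2$ theory of bandlimited functions does not detect this threshold, because all the node sets considered generate Riesz bases of exponentials.

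The closest arithmetic results are those of Wilton [16] and Oskolkov [15], who linked series of Chowla type to the alternating Brjuno series. Lemma 1(ii) below is a version of that link. The even and odd parts of the Brjuno series are discussed in [2], and one-sided ergodic Hilbert transforms of rotations in [3, 4]. The sampling problem requires estimates that are uniform in the phase and in a modulation, and that include the weights of the Lagrange functions. These estimates and their converse are the main new steps.

Section 2 introduces the nodes. Section 3 states the upper and lower bounds, and Section 4 gives a consequence for sub-Gaussian signals in $L_p([0,T])$. Examples are in Section 5 and open problems in Section 6. The theorems are proved in the appendices.

## 2. Quasi-periodic nodes and Brjuno numbers

This section fixes the sampling scheme and the arithmetic notation.

A *signal* is a real, centred, mean square continuous, wide-sense stationary process $X(t)$, $t\in\mathbb R$. Write $\|\xi\|_2=(\mathbf E|\xi|^2)^{1/2}$. For finitely many real weights $c_k$ and points $s_k$,

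$$
\Big\|X(t)-\sum c_kX(s_k)\Big\|_2^2=\int\Big|e^{i\lambda t}-\sum c_ke^{i\lambda s_k}\Big|^2dF(\lambda). \tag{3}
$$

**Definition 1.** Let $\psi(y)=\{y\}-1/2$, where $\{y\}$ is the fractional part. The nodes with frequency $\alpha$, size $\delta$ and phase $x$ are

$$
t_k=t_k(x)=k-\delta\,\psi(x+k\alpha),\qquad k\in\mathbb Z. \tag{4}
$$

The signal is sampled at the instants $\pi t_k/\omega$.

Throughout the article $\alpha$ is irrational, $0<\delta<1$ and $x\in\mathbb R$.

The Lagrange functions of the nodes are

$$
G_k(z)=\lim_{N\to\infty}\prod_{0<|l|\le N}\frac{z-t_{k+l}}{t_k-t_{k+l}}.
$$

The factors with indices $l$ and $-l$ multiply to $1+O(l^{-2})$. Hence the convergence is locally uniform in $z$ and uniform in $x$. The usual replacement for the truncated WKS sum, see [13, 17], is

$$
X_n(t)=\sum_{|k|\le n}G_k(\omega t/\pi)\,X(\pi t_k/\omega).
$$

Let $\mathcal E(t)$ be the mean square distance from $X(t)$ to the closed linear span of all samples $X(\pi t_k/\omega)$, $k\in\mathbb Z$. For a Gaussian signal this is the error of the conditional expectation. It is then a lower bound for every method, including nonlinear methods that know $F$.

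**Definition 2.** Let $p_j/q_j$, $j\ge0$, be the continued fraction convergents of $\alpha$, with $q_0=1$. Put

$$
B_n=\sum_{j:\,q_j\le n}\frac1{q_j}\log\frac{\min(q_{j+1},n)}{q_j}.
$$

Let $B_n^+$ and $B_n^-$ be the parts of this sum with $j$ odd and $j$ even, respectively. The number $\alpha$ is a *Brjuno number* if $\sum_jq_j^{-1}\log q_{j+1}<\infty$, or equivalently if $B_n$ is bounded.

For every irrational $\alpha$ one has $B_n=o(\log n)$, since $q_j\to\infty$.

## 3. Aliasing-truncation error bounds

This section presents the main results. The first one describes exactly when (1) extends to the nodes (4).

**Theorem 1.** *Let $\alpha$ be irrational, $0<\delta<1$ and $x\in\mathbb R$. The following are equivalent.*

*(a) $\alpha$ is a Brjuno number.*

*(b) There is a constant $D$ such that for all signals, $0<\Lambda<\omega$, $n\ge1$ and $|t|\le\pi n/(2\omega)$,*

$$
\|X(t)-X_n(t)\|_2\le D\Big(\frac{\sigma}{n(1-\Lambda/\omega)}+F(|\lambda|>\Lambda)^{1/2}\Big). \tag{5}
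$$

*(c) There is a constant $D$ such that for all Gaussian signals with a spectral density, all $\omega>0$ and all $t\in\mathbb R$,*

$$
\mathcal E(t)\le D\,F(|\lambda|>\omega)^{1/2}.
$$

*If (a) holds, $D$ can be chosen to depend only on $\alpha$ and $\delta$.*

**Remark 1.** The nodes are separated, and averages of $t_k-k$ over long blocks tend to zero uniformly. By Avdonin's theorem, see [9, Theorem 3.3], the functions $e^{i\lambda t_k}$ form a Riesz basis of $L_2(-\pi,\pi)$ for every irrational $\alpha$. Thus (c) can fail for an arbitrarily small jitter under which square-integrable bandlimited functions are recovered stably.

The same threshold governs convergence on a fixed interval when the sampling rate and the sample size increase together.

**Theorem 2.** *Let $T>0$, $\omega_N\to\infty$ and $n_N\ge2\omega_NT/\pi$. Form $X_{n_N}$ with $\omega=\omega_N$ and put*

$$
\rho_N=\sup_{t\in[0,T]}\|X(t)-X_{n_N}(t)\|_2 .
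$$

*If $\alpha$ is a Brjuno number, then $\rho_N\to0$ for every signal. Otherwise there is a Gaussian signal with bounded continuous trajectories for which $\limsup_N\rho_N=\infty$.*

The next result is a quantitative lower bound for all methods when $\Lambda<\omega$.

**Theorem 3.** *Let $0<\Lambda<\omega$ and $N=\lfloor(1-\Lambda/\omega)^{-1}\rfloor$. There are a point $t$ and a Gaussian signal with a spectral density such that*

$$
\mathcal E(t)\ge c\,\exp(\delta B_N^-)\,F(|\lambda|>\Lambda)^{1/2}>0,
$$

*where $c>0$ depends only on $\delta$.*

One may also ignore the jitter and insert the samples in the ordinary WKS sum,

$$
\widetilde X_n(t)=\sum_{|k|\le n}\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}\,X(\pi t_k/\omega).
$$

Let $D_n$ be the least constant such that $\|X(t)-\widetilde X_n(t)\|_2\le D_n\sigma$ for all phases $x$, all $|t|\le\pi n/(2\omega)$ and all signals with spectrum in $\{|\lambda|\ge\omega\}$.

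**Theorem 4.** *There are $c,C>0$, depending only on $\delta$, such that for every irrational $\alpha$ and every $n\ge1$,*

$$
c\,(1+B_n)\le D_n\le C\,(1+B_n).
$$

## 4. Approximation in $L_p([0,T])$

This section transfers the trajectory estimate of [7] to Brjuno frequencies.

Let $\varphi$ be an Orlicz N-function satisfying Condition Q of [7], with right derivative $\varphi'$ and Young–Fenchel transform $\varphi^*$. Let $\tau_\varphi(\xi)$ be the least $a\ge0$ such that $\mathbf Ee^{u\xi}\le e^{\varphi(au)}$ for all real $u$. A signal is *strictly $\varphi$-sub-Gaussian* if $\tau_\varphi(\xi)\le C_X\|\xi\|_2$ for every finite linear combination $\xi$ of its values.

**Corollary 1.** *Let $\alpha$ be a Brjuno number, $X$ a measurable strictly $\varphi$-sub-Gaussian signal, $p\ge1$, $0<\Lambda<\omega$ and $n\ge2\omega T/\pi$. Let $A_n$ be the right side of (5) and $S=T(C_XA_n)^p$. If $\varepsilon>S\,\big(\varphi'(p(S/\varepsilon)^{1/p})\big)^p$, then*

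$$
\mathbf P\Big\{\int_0^T|X(t)-X_n(t)|^pdt>\varepsilon\Big\}\le2\exp\big\{-\varphi^*\big((\varepsilon/S)^{1/p}\big)\big\}.
$$

Indeed, [8, Theorem 2] gives this statement with $\int_0^T\tau_\varphi(X(t)-X_n(t))^pdt$ in place of $S$. That integral is at most $S$ by (5), and $\varphi'$ and $\varphi^*$ are nondecreasing on $[0,\infty)$.

## 5. Applications

This section illustrates the results with three examples.

**Example 1.** Let the nominal sampling step be 1, and round each sampling instant to the nearest tick of a clock with irrational period $\delta<1$. The nodes $\delta\lfloor k/\delta+1/2\rfloor$ have the form (4) with $\alpha=1/\delta$ and $x=1/2$. Hence (5) holds if and only if $1/\delta$ is a Brjuno number. This includes all quadratic irrationals and almost every period. It excludes a dense set of periods, among them arbitrarily small ones.

**Example 2.** Let the partial quotients of $\alpha$ be $a_{j+1}=2^{q_j}$. Each complete term of $B_n$ lies between $\log2$ and $2\log2$, so $D_{q_j}$ is of order $j$. For $T=1$, Theorem 2 shows that the schedule $\omega=2^N$, $n=N^22^N$ used in [7] gives unbounded errors $\rho_N$ for some continuous Gaussian signal.

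**Example 3.** Let $\gamma_N\downarrow0$ arbitrarily slowly. For even $j$, choose $q_{j+1}$ so large that $\delta B_N^-\ge\gamma_N\log N$ at $N=q_{j+1}$. By Theorem 3, along this sequence every method has aliasing constant at least $cN^{\gamma_N}$ for the band $\Lambda=(1-1/N)\omega$. For uniform nodes the constant is bounded.

## 6. Conclusions

For a sawtooth jitter smaller than the sampling step, the Brjuno condition is the exact limit to which the mean square estimate of [7] extends. Beyond this limit, neither a smaller jitter nor a different reconstruction method restores it.

The constants obtained here are not numerical, and the lower bounds concern the worst time point rather than integrals over time. The following problems remain open:

- to find the order of the best constant in Theorem 1(c) as a function of $\alpha$;
- to decide whether Corollary 1 needs the Brjuno condition;
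- to describe all node sets of density one that satisfy Theorem 1(c).

# Appendices

By a change of time scale we take $\omega=\pi$. We write $e(u)=e^{2\pi iu}$, $\langle u\rangle=\operatorname{dist}(u,\mathbb Z)$ and $\Delta(u)=\max(1-|u|,0)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

For a 1-periodic function $f$, $\operatorname{Var}f$ is its total variation on the circle and $\hat f(\nu)$ are its Fourier coefficients. The class $\mathcal A$ consists of the functions $h(s)=\int e^{i\lambda s}\hat h(\lambda)d\lambda$ with $\|h\|_{\mathcal A}=\int|\hat h|<\infty$. We fix a smooth function $\zeta$ supported in $(-1/2,1/2)$ and equal to 1 on $[-\delta/2,\delta/2]$.

## A. Sums along an irrational rotation

All constants in this appendix are absolute. Put $\eta_j=q_j\alpha-p_j$. We use the standard facts

$$
\frac1{2q_{j+1}}<(-1)^j\eta_j<\frac1{q_{j+1}},\qquad
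\langle k\alpha\rangle>\frac1{2q_j}\quad(0<|k|<q_j),\qquad
\sum_{i\ge j}\frac1{q_i}\le\frac4{q_j}. \tag{6}
$$

We also use the Denjoy–Koksma inequality [5] in the form $|\sum_{k=1}^{q_j}\psi(y+k\alpha)|\le2$. Define

$$
H_n(y)=\sum_{0<|k|\le n}\frac{\psi(y+k\alpha)}k .
$$

**Lemma 1.** *For all $n\ge1$ and real $y$:*

*(i) $-B_n^--C\le H_n(y)\le B_n^++C$.*

*(ii) $H_n(0)=B_n^+-B_n^-+O(1)$.*

*(iii) There are points $y^\pm$ with $H_n(y^\pm)=\pm B_n^\pm+O(1)$.*

*(iv) $|\sum_{k=1}^nH_n(y+k\alpha)|\le2n$ and $\int_0^1H_n^2\le C$.*

*Proof.* Let $I_j=\{k:\ q_j\le k<q_{j+1},\ k\le n\}$. Fix $j$, drop it from $p_j,q_j,\eta_j$, and put $l_k=\lfloor qy+k\eta\rfloor$. Since $y+k\alpha=(kp+qy+k\eta)/q$,

$$
R_k:=\psi(y+k\alpha)-\frac{\psi(qy+k\eta)}q=\Big\{\frac{kp+l_k}q\Big\}-\frac{q-1}{2q}.
$$

By (6), $l_k$ changes at most once on each of $I_j$ and $-I_j$. Where it is constant, any $q$ consecutive values of $R_k$ add up to zero.

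An integer smaller than $q$ is a sum of at most $r_j=\sum_{i=1}^jq_i/q_{i-1}$ denominators. By the Denjoy–Koksma inequality, fewer than $q$ consecutive values of $R_k$ therefore add up to $O(1+r_j)$. Abel summation gives $\sum_{|k|\in I_j}R_k/k=O((1+r_j)/q_j)$. These errors have a bounded sum over $j$, because $\sum_jr_j/q_j\le4\sum_{i\ge1}1/q_{i-1}$.

For $0<v<1/2$, the difference $\psi(u+v)-\psi(u-v)$ equals $2v$ if $v<\langle u\rangle$, and $2v-1$ if $v>\langle u\rangle$. Apply this with $u=qy$ and $v=k|\eta|$, divide by $k$, and sum over $I_j$. The terms $2v$ contribute $O(1)$. So do the indices with $v\ge1/2$, which exceed $q_{j+1}/2$, and the at most one index with $v=\langle u\rangle$. Hence

$$
H_n(y)=\sum_j\frac{(-1)^{j+1}}{q_j}\sum_{\substack{k\in I_j\\ k|\eta_j|>\langle q_jy\rangle}}\frac1k+O(1). \tag{7}
$$

This proves (i) and (ii).

For (iii), let $\epsilon_j\in\{0,1/2\}$. Choose successively points $y_j$ with $q_jy_j\equiv\epsilon_j\pmod1$ and $|y_j-y_{j-1}|\le1/q_j$. Their limit $y$ satisfies

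$$
|q_jy-q_jy_j|\le4q_j/q_{j+1}<8q_j|\eta_j|.
$$

If $\epsilon_j=0$, the inner sum in (7) contains all $k\in I_j$ with $k\ge8q_j$. If $\epsilon_j=1/2$, its indices satisfy $9k\ge k+8q_j>q_{j+1}/2$, so the inner sum is $O(1)$. Taking $\epsilon_j=0$ exactly for odd $j$ gives $y^+$, and exactly for even $j$ gives $y^-$.

Finally, after cancellation the sum $\sum_{k=1}^n[\psi(y+(k+l)\alpha)-\psi(y+(k-l)\alpha)]$ has at most $4l$ terms, so its modulus is at most $2l$. Dividing by $l$ and summing over $l\le n$ gives the first part of (iv). The second follows from Parseval's identity and (2). ∎

Put $b_j=(1+\log(q_{j+1}/q_j))/q_j$. Then $\sum b_j<\infty$ exactly for Brjuno numbers.

**Lemma 2.** *Let $n\ge1$, $J\ge0$, $y\in\mathbb R$, and $|a_k|\le A$ for $|k|\le n$. Suppose that for each $L\in\{2,4,8,\dots\}$ with $L\le n$ there is a 1-periodic function $f_L$ such that*

$$
|f_L|\le A,\qquad \operatorname{Var}f_L\le A\sqrt L,\qquad |a_k-f_L(y+k\alpha)|\le A/L\quad(|k|\le L),
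$$

*and $|\hat f_L(\nu)|\le P/|\nu|$ for $|\nu|\ge q_J$. Then for all real $\theta$,*

$$
\Big|\sum_{0<|k|\le n}\frac{a_ke(k\theta)}k\Big|\le C_0\Big(Aq_J+P\sum_{j\ge J,\ q_j<n}b_j\Big),
$$

*where $C_0$ is absolute.*

*Proof.* Fix a smooth even $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. The function $\chi_L(k)=\chi(k/L)-\chi(2k/L)$ is supported in $L/4<|k|<L$. The sum of $\chi_L(k)$ over dyadic $L\le n$ lies in $[0,1]$ and equals 1 for $0<|k|\le n/4$. So, up to $O(A)$, the sum to be estimated is

$$
\sum_L\sum_{k\ne0}\frac{\chi_L(k)}k\,e(k\theta)f_L(y+k\alpha).
$$

Let $Q_L$ be the least denominator $q_j\ge L$. Let $\kappa_L$ be a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree less than $Q_L$ with integral 1 and $\int_0^1\langle u\rangle\kappa_L(u)du\le C/Q_L$.

By (6), the points $y+k\alpha$ with $0<k<L$ are $1/(2Q_L)$-separated on the circle, and so are those with $-L<k<0$. Therefore

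$$
\sum_{0<|k|<L}|f_L(y+k\alpha)-f_L(y+k\alpha-u)|\le C(1+Q_L\langle u\rangle)\operatorname{Var}f_L .
$$

Replacing $f_L$ by $f_L*\kappa_L$ thus costs $O(A/\sqrt L)$, which is summable over dyadic $L$. What remains is at most

$$
\sum_L\sum_{|\nu|<Q_L}|\hat f_L(\nu)|\,|\Phi_L(\theta+\nu\alpha)|,
\qquad \Phi_L(u)=\sum_{k\ne0}\frac{\chi_L(k)}ke(ku).
$$

The oddness of the coefficients and two summations by parts give

$$
|\Phi_L(u)|\le C\min\big(L\langle u\rangle,(L\langle u\rangle)^{-2}\big).
$$

Hence $\sum_{L>q}|\Phi_L(u)|\le C\min(1,(q\langle u\rangle)^{-2})$ for every $q\ge1$. In particular, the frequencies $|\nu|<q_J$ contribute $O(Aq_J)$.

Now let $j\ge J$ and $q_j\le|\nu|<q_{j+1}$. The condition $|\nu|<Q_L$ forces $q_j<L\le n$. Split these frequencies into blocks $rq_j\le\pm\nu<(r+1)q_j$ with $1\le r\le q_{j+1}/q_j$. In each block the points $\theta+\nu\alpha$ are $1/(2q_j)$-separated, so the block contributes $O(P/(rq_j))$. The sum over $r$ is $O(Pb_j)$. ∎

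## B. Lagrange functions

Constants in this appendix depend only on $\delta$, unless marked otherwise. Define the positive, right-continuous, 1-periodic step functions

$$
W_N(y)=\prod_{0<|l|\le N}\frac l{t_l(y)-t_0(y)},
$$

and put $G(z)=(z-t_0)G_0(z)$. The next lemma adapts to our nodes the classical relation between a canonical product and the Hilbert transform of the displacements of its zeros, see [10].

**Lemma 3.** *One has*

$$
W_N\asymp e^{\delta H_N},\qquad \operatorname{Var}\log W_N\le C\log(2N). \tag{8}
$$

*The limit $w_k(y)=\lim_NW_N(y+k\alpha)/W_N(y)$ exists, and for all $k$ and $N$,*

$$
w_k(y)=\frac{W_N(y+k\alpha)}{W_N(y)}\,e^{O(|k|/N)}, \tag{9}
$$

$$
G_k(z)=\frac{(-1)^kw_k(x)G(z)}{z-t_k}. \tag{10}
$$

*If $z=s+iv$, $\operatorname{dist}(z,\mathbb Z)\ge1/2$, $m=\lfloor s\rfloor$ and $N=1+\lfloor|v|\rfloor$, then*

$$
|G(z)|\asymp e^{\pi|v|}\,\frac{W_N(x+m\alpha)}{w_m(x)}. \tag{11}
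$$

*If $g$ is 1-periodic and Lipschitz on $[0,1)$, then*

$$
\begin{aligned}
2\pi i\nu\,\widehat{gW_N}(\nu)={}&(gW_N)(0)-(gW_N)(0-)+\int_0^1g'(y)W_N(y)e(-\nu y)\,dy\\
&+\sum_{0<|k|\le N}(gW_N)(k\alpha)\,e(-\nu k\alpha)\Big(\frac\delta k+O(k^{-2})\Big).
\end{aligned} \tag{12}
$$

*Proof.* The logarithm of the $l$-th factor of $W_N$ is $\delta(\psi(y+l\alpha)-\psi(y))/l+O(l^{-2})$, and its variation is $O(1/|l|)$. The terms $\psi(y)/l$ cancel in pairs. This gives (8), and also

$$
\log(W_M/W_N)=\delta(H_M-H_N)+O(1/N),\qquad M>N.
$$

By summation by parts, a shift of the argument by $\alpha$ changes $H_M-H_N$ by at most $2/N$. This proves the existence of $w_k$ and (9).

Since $t_{k+l}(x)=k+t_l(x+k\alpha)$,

$$
(z-t_k)G_k(z)=\lim_{M\to\infty}W_M(x+k\alpha)\,\frac{\prod_{|l|\le M}(z-t_{k+l})}{\prod_{0<|l|\le M}l}.
$$

The ratio of $\prod_{|l|\le M}(z-t_{k+l})$ to $\prod_{|l|\le M}(z-t_l)$ tends to $(-1)^k$. This gives (10).

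By (10) and an integer translation, it suffices to prove (11) for $m=0$. The last display and the product formula for the sine give

$$
\log\Big|\frac{\pi G(z)}{\sin\pi z}\Big|=\delta\sum_{l\ne0}\psi(x+l\alpha)\operatorname{Re}\Big(\frac1l+\frac1{z-l}\Big)+O(1).
$$

For $|l|>2N$ the bracket is $O(N/l^2)$. For $|l|\le2N$ we use $|z-l|\ge N/2$. The right side is therefore $\delta H_N(x)+O(1)$. Now (11) follows from (8) and $|\sin\pi z|\asymp e^{\pi|v|}$.

Finally, $W_N$ jumps only at the points $k\alpha$ modulo 1 with $|k|\le N$. For $k\ne0$, only the factor with $l=-k$ jumps at $k\alpha$. Its denominator changes from some $d$ with $|d+k|\le\delta$ to $d+\delta$. So the jump of $W_N$ is $-W_N(k\alpha)\delta/d$. Formula (12) is then the Fourier coefficient of the measure $d(gW_N)$. ∎

Since $B_N=o(\log N)$, Lemma 1(i), (8), (9), (11) and the maximum principle give

$$
|G(z)|\le C_{\alpha,\delta}(1+|z|)^{1/4}e^{\pi|\operatorname{Im}z|}. \tag{13}
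$$

By (10) and the Paley–Wiener theorem, each $G_k$ belongs to $\mathcal A$ and has spectrum in $[-\pi,\pi]$.

Lower bounds for all methods come from a standard duality argument.

**Lemma 4.** *Let $f\in\mathcal A$ be real and vanish at all nodes, and let $\mu=\int_{|\lambda|>\Lambda}|\hat f|>0$. There is a Gaussian signal with a spectral density such that $F(|\lambda|>\Lambda)=\mu$ and, for all $t$,*

$$
\mathcal E(t)\ge\frac{|f(t)|}{2\mu}\,F(|\lambda|>\Lambda)^{1/2}.
$$

*Proof.* Take the even density $\varrho$ equal to $|\hat f|$ for $|\lambda|>\Lambda$ and to $|\hat f|\,\|f\|_{\mathcal A}/\mu$ elsewhere. Then $\int_{\varrho>0}|\hat f|^2/\varrho\le2\mu$. For any finite set of weights,

$$
f(t)=\int\Big(e^{i\lambda t}-\sum c_ke^{i\lambda t_k}\Big)\hat f(\lambda)\,d\lambda.
$$

The Cauchy–Schwarz inequality and (3) give $|f(t)|\le\sqrt{2\mu}\,\mathcal E(t)$. ∎

## C. Proof of Theorem 1

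### (a) implies (b)

Constants here depend only on $\alpha$ and $\delta$. By Lemma 1(i) and (8), $W_N\asymp1$ and $w_k\asymp1$. We first show that for all $N\ge1$ and all real $\beta,y,\theta$,

$$
\Big|\sum_{0<|l|\le N}\frac{w_l(y)\,e(\beta\psi(y+l\alpha))\,e(l\theta)}l\Big|\le C. \tag{14}
$$

Since $e(\psi(u))=-e(u)$, an integer added to $\beta$ can be absorbed in $\theta$. So assume $|\beta|\le1/2$ and put $g=e(\beta\psi)$. Fix $N$ and define the finite quantities

$$
P=\max_{M\le N}\sup_\nu|\nu\,\widehat{gW_M}(\nu)|,\qquad
U=\max_{M\le N}\sup_{y,\theta}\Big|\sum_{0<|k|\le M}\frac{(gW_M)(y+k\alpha)e(k\theta)}k\Big|.
$$

Each of them controls the other. First, (12) gives $P\le C+U$.

Next, apply Lemma 2 with $n=M$ and

$$
a_k=(gW_M)(y+k\alpha),\qquad f_L=\frac{W_M(y)}{W_{M'}(y)}\,gW_{M'},\qquad M'=\min(M,L^2).
$$

The variation hypothesis follows from (8). If $M'=M$, then $a_k=f_L(y+k\alpha)$. Otherwise (9) shows that the difference is $O(|k|/L^2)$ for $|k|\le L$. Also $|\hat f_L(\nu)|\le CP/|\nu|$. Hence

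$$
U\le C\Big(q_J+P\sum_{j\ge J}b_j\Big),
$$

with $C$ independent of $J$, $N$ and $\beta$. By the Brjuno condition we can fix $J$ with $C\sum_{j\ge J}b_j\le1/2$. The two inequalities then bound $U$ independently of $N$ and $\beta$. With (9), this proves (14).

By (11) and the maximum principle in the discs $|z-m|\le1/2$, the function $G$ is bounded on $\mathbb R$, and $|G_m(t)|\le C$ for $|t-m|\le1/2$.

Let $|t|\le n/2$. Choose an integer $m$ with $|t-m|\le1/2$ and $|m|\le n/2$. Since $w_{m+l}(x)=w_m(x)w_l(x+m\alpha)$, formula (10) gives

$$
G_{m+l}(t)=(-1)^{m+l+1}w_m(x)G(t)\,\frac{w_l(x+m\alpha)}l+O(l^{-2}),\qquad l\ne0.
$$

Consider $\sum_{|k|\le n}e^{i\lambda t_k}G_k(t)$ and write $k=m+l$. The terms with $0<|l|\le n-|m|$ have a bounded sum by (14), with $y=x+m\alpha$, $\beta=-\lambda\delta/(2\pi)$ and $\theta=(\lambda+\pi)/(2\pi)$. The term $l=0$ is bounded. At most $n$ terms remain, each of size $O(1/n)$. Therefore

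$$
E_n(t,\lambda):=e^{i\lambda t}-\sum_{|k|\le n}e^{i\lambda t_k}G_k(t)=O(1)\qquad\text{for all real }\lambda .
$$

For $|\lambda|<\pi$ we use the residue formula

$$
E_n(t,\lambda)=\frac{G(t)}{2\pi i}\oint\frac{e^{i\lambda z}\,dz}{(z-t)G(z)},
$$

taken over the boundary of the rectangle $|\operatorname{Re}z|\le n+1/2$, $|\operatorname{Im}z|\le Y$. For $Y\ge1$, (11) gives $|G(z)|\ge ce^{\pi|\operatorname{Im}z|}$ on this contour. Letting $Y\to\infty$, we obtain

$$
|E_n(t,\lambda)|\le \frac{C}{n(\pi-|\lambda|)}.
$$

Splitting the integral (3) at $|\lambda|=\Lambda$ proves (5).

### (b) implies (c)

One has $\mathcal E(t)\le\|X(t)-X_n(t)\|_2$. Let $n\to\infty$ in (5), and then let $\Lambda\uparrow\omega$.

### (c) implies (a)

Let $h\in\mathcal A$ be real, nonzero and compactly supported. The function $f=h-\sum_kh(t_k)G_k$ lies in $\mathcal A$ and vanishes at the nodes. Outside $[-\pi,\pi]$ its transform equals $\hat h$, which is a nonzero entire function. So Lemma 4 applies with $\Lambda=\pi$, and (c) gives $|f(t)|\le2D\|h\|_{\mathcal A}$.

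Separating real and imaginary parts, we obtain a constant $K$ such that

$$
\Big|\sum_kh(t_k)G_k(t)\Big|\le K\|h\|_{\mathcal A}\qquad\text{for all }t\ge0\text{ and all compactly supported }h\in\mathcal A. \tag{15}
$$

The following lemma completes the proof.

**Lemma 5.** *If (15) holds for one phase $x$, then $\alpha$ is a Brjuno number.*

*Proof.* Constants may depend on $\alpha$, $\delta$ and $K$.

A translation by an integer $m$ gives (15) for the phase $x+m\alpha$ and $t\ge-m$. Every phase is a limit from the right, modulo 1, of such phases with $m\to+\infty$. The nodes and the values $G_k(t)$ are right-continuous in the phase. So (15) holds for all phases and all $t$.

*Step 1: the sums $B_N^-$ are bounded.* Take any phase $y$, $N\ge2$, $t=1/2$ and

$$
h(s)=\cos(\pi s)\,\Delta(s/N-2).
$$

Then $\|h\|_{\mathcal A}\le1$. Since $(-1)^k\cos(\pi t_k)\ge\cos(\pi\delta/2)>0$, formula (10) shows that all nonzero terms in (15) have the same sign.

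Keep only the $N$ terms with $3N/2\le k<5N/2$. For these, $\Delta(t_k/N-2)\ge1/4$. By (11), $|G(1/2)|\asymp1$. Using (8), (9), Jensen's inequality and Lemma 1(iv), we get

$$
K\ge\frac c{W_N(y)}\cdot\frac1N\sum_{3N/2\le k<5N/2}e^{\delta H_N(y+k\alpha)}\ge\frac{c'}{W_N(y)}.
$$

The choice $y=y^-$ shows that $B_N^-$ is bounded.

*Step 2: small weights.* Suppose, for a contradiction, that $B_N\to\infty$. From now on the phase is 0. Put $w_k=w_k(0)$ and $V_N=W_N/W_N(0)$.

By Step 1 and Lemma 1(i), (ii),

$$
H_N(0)=B_N+O(1),\qquad H_N(y)\le H_N(0)+C.
$$

Hence $V_N\le C$ and $w_k\le C$. By (9),

$$
V_N(k\alpha)=w_k+O(|k|/N),\qquad |k|\le N. \tag{16}
$$

The functions $H_N$ are bounded in $L_2(0,1)$, while $H_N(0)\to\infty$. So $V_N\to0$ in measure, and therefore $\int_0^1V_N\to0$.

By Lemma 1(iv) there is $m\in[1,N]$ with $H_N(m\alpha)\le2$. For this $m$, (8) and (9) give $w_m\le C/W_N(0)$. Since every $w_m$ is positive, it follows that

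$$
\liminf_{m\to+\infty}w_m=0.
$$

*Step 3: a localized test function.* For $0<\epsilon<1-\delta$, put $g(y)=\Delta(\{y\}/\epsilon)$ and

$$
h_1(s)=\sum_{r\in\mathbb Z}\Delta\Big(\frac{s-r-\delta/2}{\delta\epsilon}\Big),\qquad
h_2(s)=\sum_{r\in\mathbb Z}(-1)^re(r\theta)\zeta(s-r).
$$

Since $t_k=k+\delta/2-\delta\{k\alpha\}$, we have $h_1(t_k)=g(k\alpha)$ and $h_2(t_k)=(-1)^ke(k\theta)$.

Both functions are absolutely convergent series of exponentials. For $h_1$ the moduli of the coefficients add up to 1, because it is a translate of a positive definite function with maximum 1. For $h_2$ they add up to at most $C$, uniformly in $\theta$, by Poisson summation. Thus $h(s)=h_1(s)h_2(s)\Delta(s/N)$ satisfies $\|h\|_{\mathcal A}\le C$, uniformly in $\epsilon$, $\theta$ and $N$.

Apply (15) at $t=m+1/2$, where $m\ge1$. By (11), $|G(m+1/2)|\asymp1/w_m$. So (10) gives

$$
\Big|\sum_{|k|\le N}\frac{g(k\alpha)w_ke(k\theta)\Delta(t_k/N)}{t_k-m-1/2}\Big|\le Cw_m .
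$$

The term $k=0$ has modulus at most $1/m$. For $k\ne0$, the factor $\Delta(t_k/N)/(t_k-m-1/2)$ differs from $1/k$ by at most $C_mk^{-2}+2/N$. Therefore

$$
\sup_\theta\Big|\sum_{0<|k|\le N}\frac{g(k\alpha)w_ke(k\theta)}k\Big|\le C\Big(w_m+\frac1m\Big)+C_m\,s_N(\epsilon), \tag{17}
$$

where $C$ and $C_m$ do not depend on $\epsilon$ or $N$, and

$$
s_N(\epsilon)=\sum_{0<|k|\le N}g(k\alpha)\big(k^{-2}+N^{-1}\big).
$$

Equidistribution and dominated convergence give $\lim_{\epsilon\to0}\lim_{N\to\infty}s_N(\epsilon)=0$.

*Step 4: comparison with the sawtooth.* The function $gV_N$ has a jump of exactly 1 at the origin, and $2\pi i\nu\hat\psi(\nu)=-1$ for $\nu\ne0$. These two contributions cancel in the Fourier coefficients of $gV_N+\psi$. By (12), (16) and (17), for all $\nu\ne0$,

$$
\big|\nu\,\widehat{(gV_N+\psi)}(\nu)\big|\le\frac1\epsilon\int_0^1V_N+C\Big(w_m+\frac1m\Big)+C_m\,s_N(\epsilon).
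$$

Choose first $m$, then $\epsilon$, and then $N_0$, so that the right side is at most $1/(2C_0)$ for all $N\ge N_0$. Here $C_0$ is the constant of Lemma 2.

Apply that lemma with $y=\theta=0$, $J=0$, $P=1/(2C_0)$, $n=q_i$ and

$$
a_k=g(k\alpha)w_k+\psi(k\alpha),\qquad f_L=gV_{\max(L^2,N_0)}+\psi.
$$

By (8), (16) and $V_N\le C$, its hypotheses hold with $A$ independent of $i$. Since $\sum_{j<i}b_j\le B_{q_i}+4$,

$$
\Big|\sum_{0<|k|\le q_i}\frac{a_k}k\Big|\le\frac12B_{q_i}+O(1).
$$

By (17), the sum on the left equals $H_{q_i}(0)+O(1)=B_{q_i}+O(1)$. This contradicts $B_{q_i}\to\infty$. ∎

## D. Proof of Theorem 2

The first assertion follows from (5) with $\Lambda=\omega_N/2$.

Let $\alpha$ not be a Brjuno number. Let $K_N$ be the supremum of $|E_{n_N}(t,\lambda)|$ over $0\le t\le\omega_NT/\pi$ and real $\lambda$. If $K_N$ were bounded, integration against $\hat h$ and the limit $N\to\infty$ would give (15), contrary to Lemma 5.

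So there are indices $N_j\to\infty$ and, in the original time scale, frequencies $\lambda_j$ with the following property. The $N_j$-th sum approximates $e^{i\lambda_jt}$ with error at least $2^j$ at some point of $[0,T]$. Put

$$
X(t)=\sum_{j\ge1}2^{-j/2}\big(\xi_j\cos\lambda_jt+\xi_j'\sin\lambda_jt\big),
$$

with independent standard Gaussian variables $\xi_j,\xi_j'$. The series converges uniformly on $\mathbb R$ almost surely, so the trajectories are bounded and continuous. By (3), $\rho_{N_j}^2\ge2^{-j}4^j\to\infty$. ∎

## E. Proof of Theorem 3

Constants depend only on $\delta$. The function $W_N$ is a right-continuous step function, and the orbit of $x$ is dense. After an integer translation we may therefore assume that

$$
W_N(x)=W_N(y^-)\asymp\exp(-\delta B_N^-).
$$

Put

$$
f(z)=G(z)\Big(\frac{\sin(z/N)}{z/N}\Big)^4 .
$$

By (13), $f$ is integrable on $\mathbb R$ and of exponential type, so $f\in\mathcal A$. It is real on $\mathbb R$ and vanishes at the nodes. By (11), $|f(1/2)|\ge c$.

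For real $s$, let $m=\lfloor s\rfloor$ and $M=\max(N,|m|)$. By (9), $w_m(x)\asymp W_M(x+m\alpha)/W_M(x)$. Also $|H_M-H_N|\le\log(M/N)$. Hence (8) and (11) give

$$
|G(s\pm iN)|\le Ce^{\pi N}W_N(x)(1+|s|/N)^2 .
$$

It follows that $\int|f(s\pm iN)|ds\le CNe^{\pi N}W_N(x)$. Moving the line of integration in the Fourier transform, which (13) permits, we get

$$
|\hat f(\lambda)|\le CNe^{(\pi-|\lambda|)N}W_N(x).
$$

Since $(\pi-\Lambda)N\le\pi$,

$$
\mu=\int_{|\lambda|>\Lambda}|\hat f|\le CW_N(x)\le C\exp(-\delta B_N^-).
$$

By (11), $|f(iv)|$ grows faster than $e^{\pi v}$ as $v\to+\infty$, so $\mu>0$. Lemma 4 at $t=1/2$ finishes the proof. ∎

## F. Proof of Theorem 4

By (3), $D_n$ is the supremum of

$$
\Big|e^{i\lambda t}-\sum_{|k|\le n}\frac{\sin\pi(t-k)}{\pi(t-k)}e^{i\lambda t_k}\Big| \tag{18}
$$

over $x\in\mathbb R$, $|t|\le n/2$ and $|\lambda|\ge\pi$.

*Lower bound.* Take $t=1/2$, which is not a node. The mean value of the square of (18) over $\lambda\ge\pi$ is at least 1, so $D_n\ge1$.

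The smooth function

$$
h(s)=-\delta^{-1}\sum_{r\in\mathbb Z}(-1)^r(s-r)\zeta(s-r)
$$

satisfies $h(s+1)=-h(s)$. It is therefore an absolutely convergent series of exponentials whose frequencies are odd multiples of $\pi$. Also $h(1/2)=0$ and $h(t_k)=(-1)^k\psi(x+k\alpha)$. Applying the bound $D_n$ to each exponential gives

$$
\Big|\sum_{|k|\le n}\frac{\psi(x+k\alpha)}{k-1/2}\Big|\le CD_n .
$$

The sum is $H_n(x)+O(1)$. Taking $x=y^+$ and $x=y^-$ in Lemma 1(iii), we obtain $1+B_n\le CD_n$.

*Upper bound.* Centre the sum in (18) at the integer nearest to $t$, as in Appendix C. It then suffices to prove

$$
\Big|\sum_{0<|k|\le N}\frac{g(y+k\alpha)e(k\theta)}k\Big|\le C(1+B_N)
$$

for $N\le n$ and $g=e(\beta\psi)$ with $|\beta|\le1/2$. These functions have uniformly bounded variation.

Choose $j$ with $q_j\le N<q_{j+1}$, and write $p/q=p_j/q_j$. By Lemma 2 with $f_L=g$ and $J=0$, the terms with $|k|\le q$ contribute $O(1+B_q)$.

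For $q<|k|\le N$ we have $|k\alpha-kp/q|<1/q$. Over any $q$ consecutive indices in this range, the differences $|g(y+k\alpha)-g(y+kp/q)|$ add up to $O(\operatorname{Var}g)$. So replacing $\alpha$ by $p/q$ in this range costs

$$
O\big((1+\log(N/q))/q\big)=O(1+B_N).
$$

Now write $k=rq+s$ with $0\le s<q$, and replace $1/k$ by $1/(rq)$. After adding or removing $O(q)$ terms of size at most $1/q$, the remaining sum is

$$
\frac1q\sum_{s=0}^{q-1}g(y+sp/q)\,e(s\theta)\sum_{0<|r|\le N/q}\frac{e(rq\theta)}r+O(1).
$$

It is bounded by (2). ∎
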